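# Cost Function Market Makers Beyond Banach Spaces: Bounded Loss and Full Expressiveness for Semialgebraic Bets

Claude

*Autonomous unpublished manuscript*

We extend the characterization of cost function market makers of Chen, Ruberry, and Wortman Vaughan [2013] from Banach spaces of portfolios to arbitrary linear spaces of bounded measurable portfolios. The extension is needed: if the portfolio space is uniformly closed and contains all interval bets on $[0,1]$, no cost function has both feasible prices and bounded loss. In the extended class we construct, for every semialgebraic outcome space in $\mathbb R^d$, an incentive compatible market maker with bounded loss that sells every bounded semialgebraic payoff. Its prices are always given by a countably additive probability measure, and traders can move them to any Borel probability measure. To our knowledge, no such market was known even for intervals in $[0,1]$. We obtain the same guarantees for any countable family of events in any measurable space, and show that they are unattainable for an uncountable family of VC dimension one. Both constructions add auxiliary portfolios to the menu, and we do not give efficient algorithms for them.

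Categories and Subject Descriptors: F.0 [**Theory of Computation**]: General; J.4 [**Social and Behavioral Sciences**]: Economics

Additional Key Words and Phrases: Automated market makers, prediction markets, bounded loss, semialgebraic sets

## 1. INTRODUCTION

A prediction market for a continuous quantity, such as the landfall point of a storm, should accept the bets traders naturally want to make: that the outcome lies in an interval, a halfspace, or a disc. It should quote a price for each bet, and these prices should come from a probability distribution. A trader should be able to move the prices to whatever distribution she believes, and should want to do so. Finally, the operator's loss should be bounded.

For finitely many securities, Abernethy et al. [2013] describe such markets through convex duality. On a continuum, Gao and Chen [2010] showed that, under their axioms, market makers whose prices have densities suffer unbounded loss. Chen et al. [2013] responded by allowing arbitrary probability measures as market beliefs. Their main theorem characterizes the resulting cost functions when the portfolios form a Banach space under the supremum norm. They also gave an interval market on $[0,1]$ with bounded loss. That market lies outside their theorem, because its portfolio space is not closed, and it excludes singular continuous beliefs. Later, Dudík et al. [2021] obtained bounded loss and fast algorithms for intervals whose endpoints have finite binary expansions. We know of no market that meets all the requirements above for arbitrary real intervals.

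The requirements pull in opposite directions. To express every belief, the market must offer many portfolios. But traders can take linear combinations of these, and some combinations push probability to places that are not outcomes, such as "immediately to the right of $t$." We show when this must happen and how to prevent it.

- **A characterization without completeness.** Theorem 1 characterizes cost functions for eliciting beliefs on every linear space of bounded measurable portfolios, and gives their exact worst-case loss.
- **Two obstructions.** Theorem 2 shows that no bounded-loss market with feasible prices on a Banach space offers all intervals of $[0,1]$. So the impossibility on the interval persists throughout the setting of the earlier characterization, even with atoms and singular beliefs. Theorem 3 rules out an incentive compatible market of this kind, on any portfolio space, for an increasing chain of $\omega_1$ events.
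- **Countably many events.** Theorem 4 meets all the requirements for any countable family of events in any measurable space.
- **All semialgebraic bets.** Theorem 5, our main result, meets all the requirements on any semialgebraic subset of $\mathbb R^d$ while offering every bounded semialgebraic payoff. These include indicators of all intervals, polytopes, ellipsoids, and single points, with arbitrary real parameters, as well as call spreads.

*Other Related Work.* The duality in Theorem 1 is standard, and parallels the representation of convex risk measures by finitely additive measures [Föllmer and Schied 2016]. Cheridito et al. [2015] give conditions for such representations to be countably additive. Amini et al. [2023] build markets on general probability spaces, with pricing measures equivalent to a reference measure and almost sure loss guarantees. Hossain et al. [2024] relate the running time of markets on finite outcome spaces to VC dimension.

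Our regularizers sum penalties over scales, an idea we take from Dudík et al. [2021]. Their quadratic parts are kernel scores [Gneiting and Raftery 2007]. The proof of Theorem 3 adapts a stabilization argument from renorming theory; see Day [1955] and Fabian et al. [1997]. That a dense subspace can be smoother than its completion is also known there [Dantas et al. 2020]. The domination bound in Theorem 4 is a tree analogue of the inequality of Lewy and Stampacchia [1969].

*Organization.* Section 2 states the economic properties. Section 3 gives the characterization and the obstructions. Sections 4 and 5 give the two constructions. Three geometric lemmas are proved in the appendix.

## 2. ECONOMIC PROPERTIES OF COST FUNCTIONS

We use the model of Chen et al. [2013]. Let $(\Omega,\mathcal F)$ be a nonempty measurable space, $\mathcal P$ its countably additive probability measures, and $\mathbf B$ its bounded measurable functions with the supremum norm. A market offers a linear subspace $B\subseteq\mathbf B$ of *portfolios*, which need not be closed. It opens with liability $0$. At liability $\ell\in B$, a cost function $C:B\to\mathbb R$ charges $C(\ell+b)-C(\ell)$ for the portfolio $b$.

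Write $\langle b,p\rangle=\int b\,dp$. Let $p_B$ be this functional restricted to $B$, and let $P_B=\{p_B:p\in P\}$ for $P\subseteq\mathcal P$.

**Property 1 (Existence of Prices).** *For all $\ell,b\in B$, the limit $\nabla C(\ell;b)=\lim_{\tau\to0}(C(\ell+\tau b)-C(\ell))/\tau$ exists.*

**Property 2 (Feasibility).** *Every price functional $\nabla C(\ell;\cdot)$ belongs to $\mathcal P_B$.*

**Property 3 ($P$-Expressiveness).** *Every element of $P_B$ is a price functional.*

**Property 4 (Incentive Compatibility).** *If $\nabla C(\ell;\cdot)=p_B$, then $\langle\ell,p\rangle-C(\ell)\ge\langle\ell',p\rangle-C(\ell')$ for all $\ell'\in B$, strictly when $\nabla C(\ell';\cdot)\ne p_B$.*

**Property 5 (Bounded Loss).** *The worst-case loss $\sup_{\ell\in B,\,\omega\in\Omega}\{\ell(\omega)-C(\ell)+C(0)\}$ is finite.*

We impose Property 4 at every belief that occurs as a price. Chen et al. state it for beliefs in $P$ and take $P$ maximal in their necessity proof. The two versions coincide when $P=\mathcal P$.

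We call $C$ *ideal* if it has all five properties with $P=\mathcal P$.

## 3. CHARACTERIZING COST FUNCTIONS ON ARBITRARY PORTFOLIO SPACES

### 3.1. States: Mathematical Background

Let $S_B$ be the closure of $\mathcal P_B$ under pointwise convergence on $B$. Its elements, called *states*, are monotone linear functionals. The set $S_B$ is convex, and compact by Tychonoff's theorem. Moreover, $\max_{q\in S_B}\langle b,q\rangle=\sup b$.

Suppose $B$ contains the indicators of an algebra $\mathcal A\subseteq\mathcal F$ and lies in the uniform closure of their span. Then $S_B$ is the set of finitely additive probabilities on $\mathcal A$, with setwise convergence. Indeed, a state is determined by its values on $\mathcal A$, and a finitely additive probability agrees with a finitely supported one on each finite subalgebra.

A *regularizer* is a convex, lower semicontinuous function $R:S_B\to(-\infty,\infty]$ that is somewhere finite. Define
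$$M(\ell)=\operatorname*{argmax}_{q\in S_B}\{\langle\ell,q\rangle-R(q)\},\qquad D(R)=\bigcup_{\ell\in B}M(\ell).$$
Thus $D(R)$ is the set where $R$ has a subgradient in $B$.

### 3.2. The Characterization

**Theorem 1 (Characterization on Arbitrary Subspaces).** *Let $B$ be any linear subspace of $\mathbf B$ and let $P\subseteq\mathcal P$. A function $C:B\to\mathbb R$ has Properties 1–4 if and only if*
$$C(\ell)=\max_{q\in S_B}\{\langle\ell,q\rangle-R(q)\}\tag{1}$$
*for a regularizer $R$ such that*

*(a) $P_B\subseteq D(R)\subseteq\mathcal P_B$, and*

*(b) $R$ is not affine on any nondegenerate segment contained in $D(R)$.*

*In that case $R$ is unique, the price at $\ell$ is the only element of $M(\ell)$, and the worst-case loss equals $\sup R-\min R$.*

*Proof. Part 1: Sufficiency.* By compactness, $C$ is finite and $M(\ell)$ is nonempty. The set $M(\ell)$ is convex and $R$ is affine on it, so by (b) it is a single state $q_\ell$. Optimality gives
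$$\tau\langle b,q_\ell\rangle\le C(\ell+\tau b)-C(\ell)\le\tau\langle b,q_{\ell+\tau b}\rangle$$
and
$$\langle\ell,q_{\ell+\tau b}\rangle-R(q_{\ell+\tau b})\ge C(\ell)-2|\tau|\,\|b\|.$$
By the second inequality and semicontinuity, every cluster point of $q_{\ell+\tau b}$ as $\tau\to0$ lies in $M(\ell)$. Hence $q_{\ell+\tau b}\to q_\ell$, and the first inequality yields $\nabla C(\ell;\cdot)=q_\ell$. Properties 2 and 3 now follow from (a). Finally, $\langle\ell',q_\ell\rangle-C(\ell')\le R(q_\ell)$, with equality exactly when $q_{\ell'}=q_\ell$. This is Property 4.

*Part 2: Necessity.* Put $R(q)=\sup_\ell\{\langle\ell,q\rangle-C(\ell)\}$ on $S_B$. Then $C(\ell)\ge\langle\ell,q\rangle-R(q)$, and Property 4 gives equality at the price at $\ell$. So $R$ is a regularizer and (1) holds.

If $q\in M(\ell)$, then $C(\ell+\tau b)-C(\ell)\ge\tau\langle b,q\rangle$ for both signs of $\tau$, so $q=\nabla C(\ell;\cdot)$. Thus $D(R)$ is the set of prices, which gives (a). If $R$ were affine on a segment whose midpoint lies in $M(\ell)$, the whole segment would lie in $M(\ell)$. This gives (b).

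*Part 3: Loss.* By the Fenchel–Moreau theorem, any regularizer satisfying (1) equals the one defined in Part 2. The worst-case loss is therefore
$$\sup_{q\in S_B}\sup_\ell\{\langle\ell,q\rangle-C(\ell)\}+C(0)=\sup R-\min R.\qquad\square$$

Multiplying $R$ by a positive constant preserves $D(R)$ and rescales the loss. So a finite loss bound can always be replaced by any $\beta>0$.

The substantive condition is $D(R)\subseteq\mathcal P_B$. Bounded loss makes $R$ finite at every state, including those that are not countably additive. None of those may be optimal for any liability.

### 3.3. Closed Portfolio Spaces

**Theorem 2 (The Banach Obstruction).** *Let $B$ be closed in $\mathbf B$ and let $C$ have Properties 1, 2, and 5. Then the prices are dense in $S_B$ in the dual norm. Consequently, every sequence in $B$ that decreases pointwise to zero converges to zero uniformly.*

*Proof.* Properties 1 and 2 and the mean value theorem make $C$ 1-Lipschitz. For $q\in S_B$, the function $F(\ell)=C(\ell)-\langle\ell,q\rangle$ is at least $C(\ell)-\sup\ell$, so it is bounded below by Property 5.

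Ekeland's principle [1974] states that a lower semicontinuous function bounded below on a complete metric space has, for each $\varepsilon>0$, a point $\ell$ with $F(\ell')\ge F(\ell)-\varepsilon\,\mathrm{dist}(\ell',\ell)$ for all $\ell'$. At this point $|\nabla C(\ell;b)-\langle b,q\rangle|\le\varepsilon\|b\|$ for all $b$. This proves density.

Now suppose $h_n\downarrow0$ in $B$ but $\sup h_n\ge c>0$ for all $n$. The compact sets $\{q:\langle h_n,q\rangle\ge c\}$ are nonempty and nested, so they share a state. A price $p_B$ within $c/(2\|h_1\|)$ of that state has $\langle h_n,p\rangle\ge c/2$ for all $n$. This contradicts monotone convergence. $\square$

**Corollary 1.** *No cost function has Properties 1, 2, and 5 in any of these cases:*

1. *$B$ is closed and contains the indicators of all subintervals of $\Omega=[0,1]$;*
2. *$B=\mathbf B$ and $\mathcal F$ is infinite;*
3. *$\Omega=[0,1]$, and $B$ contains all continuous functions and $1_{(1/2,1]}$.*

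*Proof.* In the first two cases, use indicators of nonempty events decreasing to $\emptyset$. In the third, restrict $C$ to the closed space spanned by the listed functions, and use $h_n(x)=1_{(1/2,1]}(x)-\min\{1,n(x-1/2)_+\}$. $\square$

### 3.4. Long Chains of Events

Dropping completeness does not remove every obstruction.

**Theorem 3 (The Chain Obstruction).** *If $B$ contains the indicators of a strictly increasing chain of events $(E_\alpha)_{\alpha<\omega_1}$, then no cost function on $B$ has Properties 1, 2, 4, and 5.*

*Proof.* Suppose $C$ does, and let $K$ exceed its worst-case loss. Properties 1 and 2 make $C$ monotone. For $\alpha<\gamma<\omega_1$, put $F(\alpha,\gamma)=C(K1_{E_\gamma\setminus E_\alpha})$.

A monotone real function on $\omega_1$ is eventually constant. Thus $F(\alpha,\cdot)$ increases to an eventual value $c_\alpha$, and $c_\alpha$ decreases to an eventual value $c$. We can therefore choose $\alpha_0<\alpha_1<\alpha_2$ with
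$$F(\alpha_0,\alpha_1)=F(\alpha_1,\alpha_2)=F(\alpha_0,\alpha_2)=c.$$
Let $A=E_{\alpha_1}\setminus E_{\alpha_0}$, $A'=E_{\alpha_2}\setminus E_{\alpha_1}$, and $\ell=K1_{A\cup A'}$. By monotonicity, $C$ is constant on the segments from $\ell$ to $K1_A$ and to $K1_{A'}$. So both $1_A$ and $1_{A'}$ have price zero at $\ell$, and hence so does $\ell$. Property 4 gives $C(\ell)\le C(0)$. The loss at an outcome in $A$ is then at least $K$, a contradiction. $\square$

For example, well-order a subset of $[0,1]$ in type $\omega_1$. Its proper initial segments are countable, hence Borel, and form a family of VC dimension one. In particular, no such market offers all Borel simple functions.

## 4. COST FUNCTIONS FOR COUNTABLY MANY EVENTS

A countable family of events generates a countable algebra, so we state the result for algebras.

**Theorem 4 (Countably Many Events).** *Let $(\Omega,\mathcal F)$ be any measurable space, $\mathcal A\subseteq\mathcal F$ a countable algebra, and $\beta>0$. There is an ideal cost function with loss at most $\beta$ on a space $B$ containing the indicators of $\mathcal A$.*

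*If $\mathcal A$ generates $\mathcal F$, then $B$ can be taken closed if and only if every decreasing sequence of nonempty sets in $\mathcal A$ has nonempty intersection.*

*Proof.* Choose successively finer finite partitions $\mathcal D_0=\{\Omega\},\mathcal D_1,\dots$ into nonempty cells that together generate $\mathcal A$. Choose $\lambda\in\mathcal P$ positive on every cell, for instance a countable mixture of point masses. Let $c_k=2^{-k}\min_{I\in\mathcal D_k}\lambda(I)$. For a bounded finitely additive signed measure $\nu$ on $\mathcal A$, define the uniformly convergent series
$$G\nu=\sum_{k\ge0}c_k\sum_{I\in\mathcal D_k}\frac{\nu(I)}{\lambda(I)}1_I.$$
The form $\langle G\nu,\nu'\rangle$ is an inner product. Put
$$B=\{G\mu:\mu\text{ a finite signed countably additive measure on }\mathcal F\},\qquad R(q)=\tfrac12\langle Gq,q\rangle.$$

The map $\varphi\mapsto G(\varphi\lambda)$ is an injective linear map of the finite-dimensional space of $\mathcal D_n$-measurable functions into itself, so it is onto. Hence $B$ contains the indicators of $\mathcal A$, and Section 3.1 identifies its states. The function $R$ is continuous, strictly convex, and takes values in $[0,1]$. Also $p_B\in M(Gp)$ for each $p\in\mathcal P$. By Theorem 1, it remains to show that each $q\in M(G\mu)$ lies in $\mathcal P_B$.

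The first-order condition says that $\langle G(q-\mu),q\rangle=\inf G(q-\mu)$. Since $G\lambda$ is a positive constant, there is $t\in\mathbb R$ for which $\nu=q-\mu-t\lambda$ satisfies
$$G\nu\ge0,\qquad\langle G\nu,q\rangle=0.$$
We claim that $q\le\gamma:=|\mu|+|t|\lambda$ on $\mathcal A$.

Otherwise some cell $I_n\in\mathcal D_n$ has $q(I_n)>\gamma(I_n)$. Some child of such a cell satisfies the same inequality. So $I_n$ belongs to a nested sequence $I_k\in\mathcal D_k$ with $q(I_k)>\gamma(I_k)$ for all $k\ge n$. Put $v_k=\nu(I_k)/\lambda(I_k)$, which is positive for $k\ge n$.

Every $I_m$ has positive $q$-mass, so $\inf_{I_m}G\nu=0$. On $I_m$ we have $G\nu=\sum_{k\le m}c_kv_k+O(2^{-m})$ uniformly. Hence $\sum_kc_kv_k=0$.

Let $T_m=\sum_{k\ge m}c_kv_k$ and $\Lambda_m=\sum_{k\ge m}c_k$. The $\lambda$-average of $G\nu$ on $I_m$ is $-T_m+\Lambda_mv_m$, and it is nonnegative. Therefore
$$T_{m+1}=T_m-c_mv_m\le(1-c_m/\Lambda_m)\,T_m.$$
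Since $T_0=0$, every $T_m\le0$. But $T_n>0$, a contradiction that proves the claim.

It follows that $q$ is countably additive and extends to $\sigma(\mathcal A)$, where it has a density $\psi$ with respect to $\gamma$. The measure $\psi\gamma\in\mathcal P$ agrees with $q$ on $B$.

For the last assertion, necessity follows from Theorem 2. Conversely, the intersection condition makes every finitely additive probability on $\mathcal A$ countably additive, hence extendable to $\mathcal F$. The same $R$ then satisfies Theorem 1 on the uniform closure of $B$. $\square$

## 5. COST FUNCTIONS FOR SEMIALGEBRAIC BETS

A set in $\mathbb R^d$ is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities with real coefficients. A function is semialgebraic if its graph is. A *modulus* is a nondecreasing function $\varpi:[0,\infty)\to[0,\infty)$ with $\varpi(t)\to0$ as $t\to0$. Distances are in the maximum norm.

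**Theorem 5 (All Semialgebraic Bets).** *Let $\Omega\subseteq\mathbb R^d$ be a nonempty semialgebraic set with its Borel $\sigma$-algebra, and let $\beta>0$. There is an ideal cost function with loss at most $\beta$ on a space $B\subseteq\mathbf B$ containing every bounded semialgebraic function on $\Omega$.*

*If $\Omega$ is bounded and a modulus $\varpi$ is given, $B$ can also be made to contain every $u$ with $|u(x)-u(y)|\le c\,\varpi(|x-y|)$ for some constant $c$.*

Since $B$ contains all boxes, each price determines a unique Borel probability measure. By Corollary 1, on $[0,1]$ the space $B$ cannot be closed, and the functions of one modulus cannot be replaced by all continuous functions.

The idea is as follows. A state fails to be countably additive when some of its mass lies arbitrarily close to an algebraic set without lying on it. At each of infinitely many scales we penalize mass in a thin tube around an algebraic set, but exempt mass that lies exactly on such a set. For a probability measure, the penalized mass tends to zero with the scale, so the liability supporting it carries vanishing tube terms. For any other state the penalty persists, and no combination of those liabilities can pay for it.

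### 5.1. Escaping Mass: Mathematical Background

We may assume $\Omega\subseteq[0,1]^d$. If $\Omega$ is bounded, rescale it. Otherwise apply a semialgebraic homeomorphism $\mathbb R\to(0,1)$ in each coordinate. We may also assume that a modulus is given and that $\varpi(t)\ge t$. Let $U$ be the space of functions $u$ in the second part of the theorem.

Let $\mathcal A$ be the algebra of semialgebraic subsets of $\Omega$, and $S$ the set of finitely additive probabilities on it. Countably additive elements of $S$ extend uniquely to Borel measures, and we identify them with $\mathcal P$. In this section and the appendix, a *measure* is finite, nonnegative, and finitely additive on $\mathcal A$. We write $\|\mu\|$ for its mass and $\mu(V)$ for $\mu(V\cap\Omega)$.

A *type* is a pair $(J,n)$ with $\emptyset\ne J\subseteq\{1,\dots,d\}$ and $n\ge1$. Let $\Pi_{J,n}$ be the compact set of polynomials of degree at most $n$, in the variables $x_J$, whose coefficients have $\ell^1$-norm one. Each is bounded by $1$ and $n$-Lipschitz on $[0,1]^d$. Write $Z(g)$ for the zero set of $g$.

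For $q\in S$, with $g$ ranging over nonzero polynomials in $x_J$, define
$$q^J(E)=\inf_gq(E\setminus Z(g)),\qquad m_J(q)=\sup_gq(Z(g)),\qquad\delta_g(q)=m_J(q)-q(Z(g)).$$
These zero sets are closed under finite unions, so $q^J$ is a measure. It vanishes on each of them. The measure $q-q^J$ has total mass $m_J(q)$, of which $\delta_g(q)$ lies outside $Z(g)$.

Define the *tube* $\tau_{\rho,f}=(1-|f|/\rho)_+$ and the *escaping mass*
$$\xi_{J,n}(q)=\lim_{\rho\downarrow0}\ \sup_{f\in\Pi_{J,n}}\langle\tau_{\rho,f},q^J\rangle.$$
The limit is monotone.

**Lemma 1 (Detecting Countable Additivity).** *A state $q\in S$ belongs to $\mathcal P$ if and only if $\xi_{J,n}(q)=0$ for every type.*

For an irreducible real algebraic set $W$, call a measure *$W$-generic* if it is concentrated on $W$ and vanishes on every algebraic set that does not contain $W$.

**Lemma 2 (Generic Decomposition).** *Every measure is a countable sum of generic measures, with convergence in total variation.*

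Fix a bounded semialgebraic function $h$. Call $\mu'$ an *$r$-displacement* of $\mu$ if there are finite decompositions $\mu=\sum\mu_z$ and $\mu'=\sum\mu'_z$ with the following property. For each $z$, the measures $\mu_z$ and $\mu'_z$ have equal mass and are concentrated on a common set in $\mathcal A$ on which both $x$ and $h(x)$ vary by at most $r$.

**Lemma 3 (Spreading).** *Fix $h$, a type $(J,n)$, and $\eta>0$. Let $\mu$ be $W$-generic, where no nonzero polynomial in $x_J$ vanishes identically on $W$. There is an integer $N$ such that, for every sufficiently small $r>0$, some $W$-generic $r$-displacement $\mu'$ of $\mu$ satisfies*
$$\mu'(|f|\le r^N)\le\eta\|\mu\|\qquad\text{for all }f\in\Pi_{J,n}.$$

### 5.2. The Cost Function

Assign to each level $k\ge1$ a type $(J_k,n_k)$, with $n_k\le k$, so that every type occurs infinitely often. Let $w_k=1/k!$, so that $\sum_{j>k}w_j\le w_k/k$. Starting from $\rho_0=1$, choose $0<r_k\le\rho_{k-1}/2$ and define $\rho_k$ so that
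$$\varpi(r_k)+\frac{kr_k}{\rho_{k-1}}\le\frac{w_k}{k},\qquad\rho_k=r_k^{\,k}.\tag{2}$$

For $\theta=(g,f,a)$ in $\Theta_k=\Pi_{J_k,k}\times\Pi_{J_k,n_k}\times[0,1]$, put
$$\phi_{k,\theta}=\max\{1_{Z(g)},\,a\,\tau_{\rho_k,f}\},\qquad R_k(q)=\sup_{\theta\in\Theta_k}\{\langle\phi_{k,\theta},q\rangle-a^2/2\}.$$
Each $R_k$ is convex and lower semicontinuous. Maximizing over $a$ gives
$$R_k(q)=\sup_{g,f}\Big\{q(Z(g))+\tfrac12\langle\tau_{\rho_k,f}1_{Z(g)^c},q\rangle^2\Big\}\in[0,1].\tag{3}$$

Choose a uniformly dense sequence $(u_i)_{i\ge1}$ among the 1-Lipschitz functions $[0,1]^d\to[0,1]$, and let $R_0(q)=\sum_i2^{-i}\langle u_i,q\rangle^2$. This function is continuous and convex on $S$. It is strictly convex on $\mathcal P$, since the $u_i$ separate Borel probability measures. Our regularizer is
$$R=R_0+\sum_{k\ge1}w_kR_k,\qquad0\le R\le3.$$

Call a series $\sum_kw_k\phi_{k,\theta_k}$, with $\theta_k=(g_k,f_k,a_k)\in\Theta_k$, *admissible* if $a_k\to0$ along the levels of each fixed type. Let $B$ be the linear span of the bounded semialgebraic functions, $U$, and the admissible series. All these functions are uniform limits of $\mathcal A$-simple functions, so $S_B=S$. Define $C$ by (1).

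We need one estimate. With $J=J_k$, put
$$t_k(q)=\sup_{f\in\Pi_{J,n_k}}\langle\tau_{\rho_k,f},q^J\rangle,\qquad\varepsilon_k(q)=\inf_{g\in\Pi_{J,k}}\delta_g(q).$$
Along the levels of type $(J,n)$, we have $t_k(q)\downarrow\xi_{J,n}(q)$ and $\varepsilon_k(q)\to0$. Also
$$0\le\langle\tau_{\rho_k,f}1_{Z(g)^c},q\rangle-\langle\tau_{\rho_k,f},q^J\rangle\le\delta_g(q).\tag{4}$$
Since $q(Z(g))=m_J(q)-\delta_g(q)$ and $s\mapsto s^2/2$ is 1-Lipschitz on $[0,1]$, (3) and (4) imply
$$m_J(q)+\tfrac12t_k(q)^2-\varepsilon_k(q)\ \le\ R_k(q)\ \le\ m_J(q)+\tfrac12t_k(q)^2.\tag{5}$$

### 5.3. Expressiveness and Feasibility

**Lemma 4 (Every Belief Is Reached).** $\mathcal P\subseteq D(R)$.

*Proof.* Fix $p\in\mathcal P$. For each $x$, the map $\theta\mapsto\phi_{k,\theta}(x)$ is upper semicontinuous. By Fatou's lemma, so is $\theta\mapsto\langle\phi_{k,\theta},p\rangle$. The supremum defining $R_k(p)$ is therefore attained at some $\theta_k=(g_k,f_k,a_k)$, and $\phi_{k,\theta_k}$ is a subgradient of $R_k$ at $p$.

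Optimality in $a$ gives $a_k=\langle\tau_{\rho_k,f_k}1_{Z(g_k)^c},p\rangle$. By (4), $a_k\le t_k(p)+\delta_{g_k}(p)$. By (5), with $J=J_k$,
$$m_J(p)-\delta_{g_k}(p)+a_k^2/2=R_k(p)\ge m_J(p)-\varepsilon_k(p).$$
Hence $\delta_{g_k}(p)\le\varepsilon_k(p)+a_k/2$, and so
$$a_k\le2\big(t_k(p)+\varepsilon_k(p)\big).$$
By Lemma 1, the right side tends to zero along each type. Thus
$$\ell_p=\sum_i2^{1-i}\langle u_i,p\rangle u_i+\sum_kw_k\phi_{k,\theta_k}$$
is a Lipschitz function plus an admissible series, and belongs to $B$. It is a subgradient of $R$ at $p$, so $p\in M(\ell_p)$. $\square$

**Lemma 5 (No Mass Escapes).** $D(R)\subseteq\mathcal P$.

*Proof.* Fix $q\in S\setminus\mathcal P$ and $\ell\in B$. We find a state that does strictly better than $q$ in (1).

By Lemma 1, some type $(J,n)$ has $\xi:=\xi_{J,n}(q)>0$. Write $\ell$ as $h+u$ plus a finite linear combination of admissible series, with $h$ bounded semialgebraic and $u\in U$. By Lemma 2,
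$$q^J=\mu_1+\dots+\mu_s+\mu_*,$$
where each $\mu_i$ is nonzero and $W_i$-generic, and $\mu_*$ is a measure of mass at most $\xi/4$. No nonzero polynomial in $x_J$ vanishes identically on $W_i$, because $q^J$ gives its zero set mass zero.

Let $k\to\infty$ through the levels of type $(J,n)$. Apply Lemma 3 to each $\mu_i$, with $\eta=\xi/4$ and $r=r_k$. For large $k$ we have $\rho_k=r_k^k\le r_k^N$ for each of the finitely many exponents $N$. We obtain $W_i$-generic $r_k$-displacements $\mu_i'$ with
$$\mu'_i(|f|\le\rho_k)\le\tfrac{\xi}{4}\|\mu_i\|\qquad\text{for all }f\in\Pi_{J,n}.\tag{6}$$
Set $\Delta=\sum_i(\mu_i'-\mu_i)$ and $q'=q+\Delta\in S$. For any polynomial $g$, the set $Z(g)$ has full mass under both $\mu_i$ and $\mu'_i$, or zero mass under both. In particular $\Delta(Z(g))=0$.

We bound the change in each term of $\langle\ell,\cdot\rangle-R$. Implied constants depend on $\ell$ but not on $k$.

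*The terms $h$, $u$, and $R_0$.* By the definition of a displacement, these change by $O(\varpi(r_k))$. This is $O(w_k/k)$ by (2).

*Levels $1\le j<k$.* For $\theta\in\Theta_j$, the function $\phi_{j,\theta}$ either equals $1$ almost everywhere for both $\mu_i$ and $\mu_i'$, or equals $a\tau_{\rho_j,f}$ almost everywhere for both. The latter function is $(k/\rho_{k-1})$-Lipschitz. By (2), $|\langle\phi_{j,\theta},\Delta\rangle|\le w_k/k$, uniformly in $\theta$. The same bound then holds for $|R_j(q')-R_j(q)|$. Since $\sum_jw_j<2$, these levels contribute $O(w_k/k)$ in total.

*Levels $j>k$.* All $\phi_{j,\theta}$ and $R_j$ take values in $[0,1]$. These levels contribute $O(\sum_{j>k}w_j)=O(w_k/k)$.

*Level $k$ of $\ell$.* In each admissible series, $0\le\phi_{k,\theta_k}-1_{Z(g_k)}\le a_k$. Since $\Delta(Z(g_k))=0$, we get $|\langle\phi_{k,\theta_k},\Delta\rangle|\le a_k\to0$. These terms contribute $o(w_k)$.

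*Level $k$ of $R$.* We have $q'=(q-q^J)+\mu_*+\sum_i\mu_i'$. The measures $\mu_*$ and $\mu_i'$ vanish on the zero set of every nonzero polynomial in $x_J$. Hence $m_J(q')=m_J(q)$ and $(q')^J=\mu_*+\sum_i\mu_i'$. By (6), $t_k(q')\le\xi/2$, whereas $t_k(q)\ge\xi$. So (5) gives
$$R_k(q)-R_k(q')\ge\tfrac38\xi^2-\varepsilon_k(q).$$

Adding the contributions,
$$\big(\langle\ell,q'\rangle-R(q')\big)-\big(\langle\ell,q\rangle-R(q)\big)\ge w_k\big(\tfrac38\xi^2-o(1)\big).$$
This is positive for large $k$, so $q\notin M(\ell)$. $\square$

*Proof of Theorem 5.* Lemmas 4 and 5 give $D(R)=\mathcal P$, and $R$ is strictly convex on $\mathcal P$. By Theorem 1, $C$ is ideal and has loss at most $3$. Replace $R$ by $\beta R/3$. $\square$

## 6. CONCLUSION

On any semialgebraic outcome space, a market can sell all bounded semialgebraic payoffs, have bounded loss, and elicit every Borel probability measure through feasible prices. Already for intervals, this requires a portfolio space that is not uniformly closed, and therefore a characterization beyond the Banach setting.

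Several questions remain. Our markets reach arbitrary beliefs using portfolios that are infinite series, and we have not studied how to compute or approximate their costs. We make no claim about liquidity, or about the unbiasedness property of Chen et al. [2013]. Finally, we do not have an intrinsic description of all uncountable families of events that admit an ideal market. Theorem 3 shows that finite VC dimension is not sufficient.

## A. OMITTED PROOFS

We use the following standard facts [Bochnak et al. 1998, Chapter 2; van den Dries 1998, Chapters 3–4].

**Fact 1 (Semialgebraic Geometry).**

1. *Sets defined from semialgebraic sets by first-order formulas over the reals are semialgebraic.*
2. *A semialgebraic set has a finite partition into cells, which can be chosen so that a given semialgebraic function is continuous on each. A cell of dimension $j\ge1$ is semialgebraically homeomorphic to $(0,1)^j$, and projects injectively to $\mathbb R^J$ for some set $J$ of $j$ coordinates.*
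3. *Semialgebraic maps do not increase dimension, and injective ones preserve it. A nonempty semialgebraic set $E$ has the same dimension as its Zariski closure, and $\dim(\overline E\setminus E)<\dim E$.*
4. *Real algebraic sets satisfy the descending chain condition. A proper algebraic subset of an irreducible one has smaller dimension.*
5. *A positive semialgebraic function $\vartheta$ on $(0,1)$ satisfies $\vartheta(r)>r^N$ for some integer $N\ge1$ and all small $r$.*

### A.1. Proof of Lemma 1

If $q$ is countably additive, so is $q^J\le q$. The functions $f\mapsto\langle\tau_{\rho,f},q^J\rangle$ are continuous on $\Pi_{J,n}$ and decrease to $q^J(Z(f))=0$ as $\rho\downarrow0$. By Dini's theorem the convergence is uniform, so $\xi_{J,n}(q)=0$.

Conversely, suppose every escaping mass is zero. We show by induction on $\dim E$ that each $E\in\mathcal A$ contains compact semialgebraic sets $F$ with $q(E\setminus F)$ arbitrarily small. Sets of dimension zero are finite. For the inductive step, we may assume that $E$ is a cell of dimension $j\ge1$ that projects injectively to $\mathbb R^J$, with $|J|=j$.

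The projection of $\overline E\setminus E$ has dimension less than $j$. So $\overline E\setminus E\subseteq Z(f)$ for some $n$ and some $f\in\Pi_{J,n}$. Fix $\varepsilon>0$. Since $1_{\{|f|<\rho\}}\le2\tau_{2\rho,f}$, there is $\rho>0$ with $q^J(|f|<\rho)<\varepsilon$. The set $F_1=\overline E\cap\{|f|\ge\rho\}$ is compact and contained in $E$.

Choose a nonzero polynomial $g$ in $x_J$ with $\delta_g(q)<\varepsilon$. Injectivity of the projection gives $\dim(E\cap Z(g))<j$. By induction, $E\cap Z(g)$ contains a compact semialgebraic $F_2$ that misses less than $\varepsilon$ of its mass. Then
$$q\big(E\setminus(F_1\cup F_2)\big)\le\varepsilon+q^J(|f|<\rho)+\delta_g(q)<3\varepsilon,$$
which completes the induction.

Finally, let $E_i\downarrow\emptyset$ in $\mathcal A$, and choose compact semialgebraic $F_i\subseteq E_i$ with $q(E_i\setminus F_i)<\varepsilon2^{-i}$. Some finite intersection of the $F_i$ is empty, so $q(E_i)<\varepsilon$ for large $i$. Hence $q$ is countably additive. $\square$

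### A.2. Proof of Lemma 2

Every nonzero measure $\nu$ dominates a nonzero generic measure. To see this, choose a minimal algebraic set $W$ with $\nu(W)>0$. By minimality, $W$ is irreducible and the restriction of $\nu$ to $W$ is $W$-generic.

Now choose generic measures $\mu_i\le\nu-\sum_{j<i}\mu_j$ successively, each with at least half the supremum of the possible masses. Their masses are summable. If $\nu-\sum_i\mu_i$ were nonzero, it would dominate a nonzero generic measure $\mu$. Then $\|\mu_i\|\ge\|\mu\|/2$ for every $i$, which is impossible. $\square$

### A.3. Proof of Lemma 3

The hypothesis implies $\dim W\ge1$. Partition $W\cap\Omega$ into cells on which $h$ is continuous. A cell of dimension less than $\dim W$ is $\mu$-null, since its Zariski closure does not contain $W$. Treating the other cells separately, we may assume that $\mu$ is concentrated on one cell $X$ with $\dim X=\dim W$.

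Every nonempty relatively open $O\subseteq X$ has two properties. First, it carries a $W$-generic probability measure: take the image of normalized Lebesgue measure on a small box under a homeomorphism from Fact 1(2). Second, no nonzero polynomial in $x_J$ vanishes identically on $O$, since its zero set meets $W$ in a set of smaller dimension.

Let $L$ be the dimension of the space of polynomials of degree at most $n$ in $x_J$. Fix an integer $s\ge\max\{L,L/\eta\}$. For $\mathbf y=(y_1,\dots,y_s)\in X^s$, put
$$\kappa(\mathbf y)=\min_{f\in\Pi_{J,n}}\ \min_{T\subseteq\{1,\dots,s\},\,|T|=L}\ \max_{i\in T}|f(y_i)|\in[0,1].$$

Every such $O$ contains a tuple with $\kappa>0$. Choose its points one at a time. For each set $T$ of fewer than $L$ earlier points, take a nonzero polynomial $f_T$ in our space that vanishes on $T$. Choose the next point in $O$ outside the zero set of $\prod_Tf_T$. By induction, evaluations at any $L$ or fewer of the points are linearly independent. So no $f\in\Pi_{J,n}$ vanishes at $L$ of them, and compactness gives $\kappa>0$.

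Let $\Gamma(x)=(x,h(x))$, and let $K$ be the closure of $\Gamma(X)$, a compact semialgebraic set. Define
$$\vartheta(r)=\inf_{z\in K}\ \sup\{\kappa(\mathbf y):\mathbf y\in X^s,\ |\Gamma(y_i)-z|<r/2\text{ for all }i\}.$$
For each $z$, the set $O_z=\{x\in X:|\Gamma(x)-z|<r/2\}$ is nonempty and relatively open, so the supremum is positive. It is also lower semicontinuous in $z$, because a tuple allowed for $z$ is allowed for all nearby points. Thus $\vartheta(r)>0$. By Fact 1(1) and 1(5), there is $N$ with $\vartheta(r)>r^N$ for all small $r$.

Fix such an $r$ and a point $z\in K$. Choose a tuple in $O_z$ with $\kappa(\mathbf y)>r^N$. For each $f\in\Pi_{J,n}$, fewer than $L$ indices have $|f(y_i)|<\kappa(\mathbf y)$. For each $i$, take a $W$-generic probability measure concentrated in $O_z$ and within distance less than $(\kappa(\mathbf y)-r^N)/n$ of $y_i$. Let $\sigma_z$ be the average of these $s$ measures. Since every $f\in\Pi_{J,n}$ is $n$-Lipschitz,
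$$\sigma_z(|f|\le r^N)\le L/s\le\eta.$$

By compactness of $K$, finitely many of the sets $O_z$ cover $X$. Partition $X$ into semialgebraic sets $E_z\subseteq O_z$ accordingly, and put $\mu'=\sum_z\mu(E_z)\sigma_z$. Both $\mu|_{E_z}$ and $\mu(E_z)\sigma_z$ are concentrated on $O_z$, where $x$ and $h(x)$ vary by at most $r$. Thus $\mu'$ is a $W$-generic $r$-displacement of $\mu$ with the required bound. $\square$
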